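# An Exact Convergence-Speed Limit for Distribution Privacy in Decentralized Online Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Locally differentially private online optimization can converge to the exact optimum while protecting each data-point forever. We ask whether it can also protect an agent's entire data distribution, apart from what the optimum itself reveals. For smooth strongly convex losses, we prove that this is possible with mean-square error $\mathcal O(e_t)$ if and only if $\sum_t 1/(t^2e_t)<\infty$. Thus the speed $(\log t)^{1+a}/t$ is attainable for every $a>0$, whereas $(\log t)/t$ and $1/t$ are not. When the series diverges, one participant can generically recover the Hessian of the global objective by correlating its own iterates with its own sampling error. This holds for every algorithm, even one run by a trusted aggregator. Conversely, we give a decentralized algorithm that protects everything about a designated agent except its gradient and Hessian at the optimum, even at speed $1/t$. It also protects the Hessian whenever the series converges. Finally, we show that the least Kullback–Leibler privacy loss grows like the partial sums of the same series.**

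***Index Terms*—Decentralized stochastic optimization, online learning, local differential privacy, distribution privacy.**

## I. Introduction

In decentralized stochastic optimization, $m\ge2$ agents cooperate to solve

$$\min_{\theta\in\mathbb R^n}F(\theta)=\frac1m\sum_{i=1}^m f_i(\theta),\qquad f_i(\theta)=\mathbb E_{\xi\sim\mathcal D_i}[l(\theta,\xi)].\tag{1}$$

In the online setting, agent $i$ receives one sample from $\mathcal D_i$ per time step and maintains an estimate $\theta_t^i$ of the optimum $\theta^*$. Chen and Wang [1], following [2], combined exact convergence with local differential privacy (LDP) under a finite infinite-horizon budget. They increased the convergence speed by keeping the inter-agent coupling constant. Their mean-square error bound for strongly convex problems is $\mathcal O(t^{-\beta})$ with $\beta<1/2$.

LDP concerns a change in one sample. It gives no guarantee when the whole infinite stream changes, although $\mathcal D_i$ is often what an organization wants to keep confidential. Some disclosure is unavoidable, because a convergent algorithm distinguishes any two problems with different optima (cf. [3]). We therefore ask: *can an agent hide everything about its distribution that $\theta^*$ does not reveal, and how fast can the network then converge?*

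The closest earlier idea is the functional privacy of Feigenbaum et al. [4]. They observed that an approximation can leak more than the exact answer, and that noise larger than the approximation error can mask this leakage. Their setting involves a single output. Adjacency between distributions appears in [5]. In decentralized optimization, [6] obtains exact convergence with privacy for a restricted adjacency between deterministic objectives, and [7] reconstructs objectives from the messages of a particular algorithm. We know of no earlier result in which convergence speed alone determines what must be disclosed.

Our answer is expressed through

$$S_T=\sum_{t=1}^T\frac1{t^2e_t},\tag{2}$$

where $e_t$ is the target mean-square error. We make three contributions.

- We construct a decentralized algorithm with error $\mathcal O(e_t)$ that is LDP for every agent. Replace the distribution of a designated agent by any other that gives the same optimum, and let $\Delta$ be the change in its Hessian there. The view of all other agents up to time $T$ then changes by at most $\delta+C\|\Delta\|^2S_T$ in Kullback–Leibler (KL) divergence, for any prescribed $\delta>0$. If $S_\infty<\infty$, the total can be made at most $\delta$.
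- We give one explicit attack that applies to every algorithm. It uses only $\theta^*$ and one agent's samples and iterates, and its error is $\mathcal O(S_T^{-1/2})$. The underlying correlation is that of fingerprinting and score attacks [8]–[10], which use it to detect membership in a dataset. We show that its value can be read from a single trajectory, however the algorithm correlates its errors over time.
- We prove a matching lower bound of order $\|\Delta\|^2S_T$ on the privacy loss. If $S_\infty=\infty$, generic pairs with $\Delta\neq0$ are perfectly distinguishable. The criterion resembles Kakutani's dichotomy for product measures [11], but it covers arbitrary adaptive algorithms.

Sec. II states the model, and Sec. III gives the algorithm. Secs. IV and V analyze its speed and privacy. Sec. VI proves the converse, and Sec. VII concludes.

*Notations:* The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathbf u_1,\dots,\mathbf u_n$ is the standard basis. We write $H=\nabla^2F(\theta^*)$. Constants $c,C>0$ do not depend on time and may change between lines. The notation $X=\mathcal O_*(a)$ means $(\mathbb E\|X\|^p)^{1/p}\le C_pa$ for every $p\ge1$.

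## II. Preliminaries and Problem Formulation

### A. Decentralized online stochastic optimization

The agents communicate over a connected undirected graph. Their samples $\xi_t^i\sim\mathcal D_i$, $t\ge1$, are independent. An *instance* is any tuple $\mathcal D=(\mathcal D_1,\dots,\mathcal D_m)$.

**Assumption 1.** *For all $\xi$, we have $\mu I\preceq\nabla^2l(\cdot,\xi)\preceq LI$ with $\mu>0$, the Hessian is $M$-Lipschitz, and $\|\nabla l(0,\xi)\|\le D$.*

Regularized logistic regression with bounded features satisfies Assumption 1. Every optimum lies in $\Theta=\{\|\theta\|\le D/\mu\}$, and we let $\Pi$ denote projection onto $\Theta$. Within distance one of $\Theta$, the gradients are bounded by $d=D+L(D/\mu+1)$.

For the converse, an *algorithm* is any rule that computes $\theta_t^i$ from the first $t$ samples of all agents and from independent randomness. This includes trusted aggregators and ideal secure computation.

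**Definition 1.** *(Speed) Let $e_t$ be nonincreasing with $1/t\le e_t\le1$. An algorithm has speed $e_t$ if there is a constant $C_0$ such that $\mathbb E\|\theta_t^i-\theta^*\|^2\le C_0e_t$ for all $i$, $t$, and instances.*

### B. Local differential privacy and distribution privacy

As in [1], agent $i$ is *$\epsilon^i$-LDP* if changing one of its samples changes the probability of any event concerning its outgoing messages by a factor of at most $e^{\epsilon^i}$, with incoming messages held fixed.

We designate agent 1 as the agent whose distribution is protected. The adversary's *view* consists of the samples, randomness, and estimates of agents $2,\dots,m$, together with all messages sent over the graph. Messages sent confidentially to a trusted aggregator, if there is one, are excluded. Let $P_{\mathcal D}^T$ be the law of the view up to time $T\le\infty$.

**Definition 2.** *(Adjacency) Instances $\mathcal D,\mathcal D'$ are adjacent if they differ only in agent 1's distribution and have the same optimum. Their privacy loss and curvature difference are*

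$$\mathcal K_T=\mathrm{KL}(P_{\mathcal D}^T\,\|\,P_{\mathcal D'}^T),\qquad \Delta=\nabla^2f_1(\theta^*)-\nabla^2f_1'(\theta^*).$$

Adjacency requires only $\nabla f_1(\theta^*)=\nabla f_1'(\theta^*)$. The two distributions may have disjoint supports. By Pinsker's inequality, a uniform bound $\mathcal K_\infty\le\delta$ gives $(0,\sqrt{\delta/2})$-differential privacy for this adjacency.

**Remark 1.** Without an aggregator, an eavesdropper distinguishes adjacent instances as well as the adversary above. Each message depends only on its sender's private variables and on earlier messages. Independent private variables therefore remain independent given the messages (see, e.g., [12]). Apply this with a fair prior on $\{\mathcal D_1,\mathcal D_1'\}$. It follows that the rest of the view has the same conditional law under both instances. Hence the messages and the view have equal KL divergences and equal total variation distances.

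## III. Distribution-Private Decentralized Algorithm Design

Agents describe their gradients by *reports*. Agent $i$ computes coordinate $j$ of a report of size $N$ at a point $u$ as follows:

1. It takes $N$ unused samples.
2. It randomly rounds each value $\partial_jl(u,\xi)$ to $\pm d$ without bias, as in [13].
3. It averages the results and adds Laplace noise of scale $2d/(N\epsilon^i)$.

Because of the rounding, the law of a report depends on $\mathcal D_i$ only through $\nabla f_i(u)$. Agents $i\ge2$ relay their reports to agent 1, who never transmits its own. Let $g(u)$ be the average of the $m$ reports at $u$. Hoeffding's inequality and the Laplace moments give

$$g(u)-\nabla F(u)=\mathcal O_*(N^{-1/2}).\tag{3}$$

Let $q$ be the least integer with $(2/3)^q\le1/(n+1)$. Epoch $k\ge k_0$ uses the samples with indices in $(2^{k-1},2^k]$ and communicates during $(2^k,2^{k+1}]$. Its parameters are

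$$N=\Big\lfloor\frac{2^{k-1}}{n(n+1)(q+2)}\Big\rfloor,\qquad w=N^{-1/2},\qquad h_s=w^{(2/3)^{q-s}}\quad(0\le s\le q).$$

Thus $h_{s+1}=h_s^{3/2}$, $h_q=w$, and $h_0^{n+1}\ge w$. Fix an $h_0$-net $\mathcal Z\subset\Theta$ with $|\mathcal Z|\le Ch_0^{-n}$. The vectors $\vartheta_s$ below are fresh standard Gaussian vectors.

**Algorithm 1** (epoch $k$; all estimates are initially zero)

1. Every agent computes a report of size $\lfloor N/|\mathcal Z|\rfloor$ at each point of $\mathcal Z$. Agent 1 privately sets $x_0\in\arg\min_{u\in\mathcal Z}\|g(u)\|$.
2. For $s=0,\dots,q$:
   - Agent 1 broadcasts $y_s=\Pi(x_s+h_s^{3/4}\vartheta_s)$.
   - Every agent computes reports of size $N$ at $y_s$ and at $y_s+\sqrt w\,\mathbf u_j$, $j=1,\dots,n$.
   - Agent 1 forms the matrix $\hat H$ with columns $(g(y_s+\sqrt w\,\mathbf u_j)-g(y_s))/\sqrt w$.
   - If the least singular value of $\hat H$ is at least $\mu/2$, agent 1 privately sets $x_{s+1}=\Pi(y_s-\hat H^{-1}g(y_s))$. Otherwise it sets $x_{s+1}=y_s$.
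3. Agent 1 broadcasts $z_k=x_{q+1}+\sqrt{e_{2^{k+2}}}\,\vartheta_{q+1}$.
4. Every agent uses $\theta_t^i=z_k$ for $2^{k+1}<t\le2^{k+2}$.

An epoch needs at most $2^{k-1}$ samples per agent and $2m(q+3)$ rounds of neighbor communication. We take $k_0$ large enough that these rounds fit in the epoch and that $|\mathcal Z|\le N$.

The algorithm repeats the classical one-step estimator [14, Sec. 5.7] and masks each intermediate point in the manner of [4]. Each mask in Step 2 is polynomially larger than the error it covers, so these broadcasts have a summable privacy cost. A Newton step squares the error and thereby recovers the accuracy lost to the mask.

## IV. Optimization Accuracy and Convergence Speed Analysis

In this section and the next, constants depend only on $m$, $n$, the budgets $\epsilon^i$, and Assumption 1.

**Lemma 1.** *Suppose $y_s-\theta^*=\mathcal O_*(\rho)$ with $w\le\rho\le1$, and $y_s\in\Theta$ is independent of the samples and noises used in the reports of iteration $s$. Put $\eta_s=g(y_s)-\nabla F(y_s)$. Then*

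$$x_{s+1}=\Pi(\theta^*-H^{-1}\eta_s)+\mathcal O_*\big(\rho(\rho+\sqrt w)\big).\tag{4}$$

*Proof.* By (3) and the Lipschitz property of the Hessian, $\eta_s=\mathcal O_*(w)$ and $E:=\hat H-H=\mathcal O_*(\rho+\sqrt w)$. Write $v=y_s-\theta^*$. If $\|E\|\le\mu/2$, the Newton step is taken, and

$$y_s-\hat H^{-1}g(y_s)-\theta^*=\hat H^{-1}\big(Ev-\eta_s+\mathcal O(\|v\|^2)\big).$$

The right side differs from $-H^{-1}\eta_s$ by at most $C(\|E\|\|v\|+\|E\|\|\eta_s\|+\|v\|^2)$. This has the order claimed, and $\Pi$ is nonexpansive.

If $\|E\|>\mu/2$, the remainder in (4) is at most $\operatorname{diam}\Theta\le C\|E\|^3$. This also has the order claimed, because $(\rho+\sqrt w)^2\le4\rho$. □

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies $\mathbb E\|\theta_t^i-\theta^*\|^2\le Ce_t$ for $t>2^{k_0+1}$, and hence has speed $e_t$. In each epoch,*

$$x_s-\theta^*=\mathcal O_*(h_s)\quad(s\le q),\qquad x_{q+1}=\Pi(\theta^*-H^{-1}\eta_q)+\mathcal O_*(w^{5/4}).\tag{5}$$

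*Proof.* See Appendix A. □

## V. Privacy Analysis

**Theorem 2.** *Let Assumption 1 hold and let $\delta>0$. For sufficiently large $k_0$, Algorithm 1 has the following properties.*

*(1) Every agent $i$ is $\epsilon^i$-LDP over the infinite horizon.*

*(2) For every adjacent pair and every $T$, we have $\mathcal K_T\le\delta+C\|\Delta\|^2S_T$.*

*(3) If $S_\infty<\infty$, then $\mathcal K_\infty\le\delta$ for every adjacent pair.*

*Proof.* (1) A sample enters at most one coordinate of one report. Given all earlier reports and broadcasts, changing that sample moves the rounded average by at most $2d/N'$, where $N'$ is the size of the report. The Laplace noise makes this coordinate $\epsilon^i$-private. The conditional laws of all other reports and messages are unchanged.

(2) We first couple the two instances. Agent 1's rounded values can be generated from independent uniform variables $\upsilon\in[0,1]$: the value is $+d$ exactly when $\upsilon\le(1+\partial_jf_1(u)/d)/2$. Let $\Omega$ collect these uniforms, agent 1's Laplace noises, and the samples and randomness of all other agents. Its law is the same under both instances.

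Given $\Omega$, agent 1's broadcasts before projection form an adaptive Gaussian sequence. The conditional means are $x_s$ under $\mathcal D$. Under $\mathcal D'$ they are the points $x_s'$ computed from the same $\Omega$ and the same earlier broadcasts, with $f_1'$ in place of $f_1$. The view is a function of $\Omega$ and these broadcasts. By data processing and the chain rule,

$$\mathcal K_T\le\sum_{k\ge k_0,\ 2^k<T}\left(\sum_{s=0}^q\frac{\mathbb E\|x_s-x_s'\|^2}{2h_s^{3/2}}+\frac{\mathbb E\|x_{q+1}-x_{q+1}'\|^2}{2e_{2^{k+2}}}\right),\tag{6}$$

where the broadcasts are generated under $\mathcal D$.

The instances share $\theta^*$, and $y_s-\theta^*=\mathcal O_*(h_s^{3/4})$. Hence the net argument of Appendix A and Lemma 1 apply to the primed points as well. These points satisfy (5) with $H'$ and $\eta_q'$. The inner sum in (6) is therefore at most $Ch_0^{1/2}$.

For the last term, adjacency gives

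$$\|\nabla f_1(y_q)-\nabla f_1'(y_q)\|\le2L\|y_q-\theta^*\|.$$

Given $y_q$, two coupled rounded values thus differ with probability at most $C\|y_q-\theta^*\|$. Up to the factor $1/m$, each coordinate of $\eta_q-\eta_q'$ is a centered average of $N$ independent such differences. It follows that

$$\mathbb E\|\eta_q-\eta_q'\|^2\le Cw^2\,\mathbb E\|y_q-\theta^*\|\le Cw^{11/4}.$$

Since $\|H^{-1}-H'^{-1}\|\le\|\Delta\|/\mu^2$, relation (5) yields

$$\mathbb E\|x_{q+1}-x_{q+1}'\|^2\le C\big(\|\Delta\|^2w^2+w^{5/2}\big).\tag{7}$$

We have $e_{2^{k+2}}\ge cw^2$, so the term $w^{5/2}$ contributes at most $Cw^{1/2}\le Ch_0^{1/2}$ to (6). Moreover, $h_0^{1/2}\le C2^{-bk}$ with $b=(2/3)^q/4$. By monotonicity of $e_t$,

$$\frac{w^2}{e_{2^{k+2}}}\le C\sum_{2^{k+2}\le t<2^{k+3}}\frac1{t^2e_t}.$$

Substituting these bounds into (6) gives

$$\mathcal K_T\le C2^{-bk_0}+C\|\Delta\|^2\sum_{2^{k_0}\le t\le8T}\frac1{t^2e_t}.\tag{8}$$

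Statement (2) follows because $S_{8T}\le S_T+\ln8$ and $S_T\ge1$.

(3) We have $\|\Delta\|\le L$, and the sum in (8) is bounded by a tail of a convergent series. Let $T\to\infty$ and choose $k_0$ large. □

For $e_t=1/t$ and $\Delta=0$, Theorem 2 gives $\mathcal K_\infty\le\delta$. Thus higher derivatives, gradient covariances, and all other features of $\mathcal D_1$ can be protected at speed $1/t$.

**Remark 2.** Suppose a trusted aggregator performs agent 1's coordinating steps and keeps all reports secret. The same proof then protects every agent's distribution against all the other agents simultaneously.

## VI. Necessity of the Speed Limit

### A. Recovering the Hessian from one agent's iterates

Let $\psi$ be a bounded $\mathbb R^n$-valued function with nonsingular covariance under $\mathcal D_2$. For a distribution $\mathcal Q$, define its tilt by $\mathcal Q^\gamma(d\xi)\propto e^{\langle\gamma,\psi(\xi)\rangle}\mathcal Q(d\xi)$.

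Replace $\mathcal D_2$ by $\mathcal D_2^\gamma$, and let $\nu$ and $V$ be the resulting mean and covariance of $\psi$. Differentiating $\nabla F(\theta^*)=0$ gives

$$J:=\frac{\partial\theta^*}{\partial\gamma}=-\frac1mH^{-1}B,\qquad B=\operatorname{Cov}_{\mathcal D_2^\gamma}\big(\nabla l(\theta^*,\xi),\psi(\xi)\big).\tag{9}$$

With $\bar\psi_t=t^{-1}\sum_{s\le t}\psi(\xi_s^2)$, the attack statistic is

$$\hat J_T=\frac1{S_T}\sum_{t=1}^T\frac{(\theta_t^2-\theta^*)(\bar\psi_t-\nu)^\top}{te_t}.\tag{10}$$

For $r>0$, let $\pi$ be the probability density proportional to $(r^2-\|\gamma\|^2)_+^2$.

**Theorem 3.** *Let Assumption 1 hold, and consider any algorithm of speed $e_t$ and any instance. If $\gamma\sim\pi$, then*

$$\mathbb E\|\hat J_T-J\|\le C/\sqrt{S_T}.$$

*If $S_\infty=\infty$, let $T_j=\min\{T:S_T\ge j^4\}$. Then $\hat J_{T_j}\to J$ almost surely, for Lebesgue-almost every $\gamma$.*

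*Proof.* See Appendix B. □

When $S_\infty=\infty$, we have $e_t\to0$. Agent 2 therefore obtains $\theta^*$ from its iterates, and then $\nu$ and $B$ from its samples. Whenever $B$ is invertible, it recovers $H=-BJ^{-1}/m$. Agents $2,\dots,m$ together then recover $\nabla^2f_1(\theta^*)$.

A natural choice is $\psi=\nabla l(\theta_0,\cdot)$, where $\theta_0$ is the untilted optimum. Then $B=V$ at $\gamma=0$, so $B$ is invertible for all small $\gamma$.

### B. A matching lower bound on the privacy loss

Call an adjacent pair with optimum $\theta_0$ *nondegenerate* if $\Delta\ne0$ and $\psi=\nabla l(\theta_0,\cdot)$ has nonsingular covariance under $\mathcal D_1$, $\mathcal D_1'$, and $\mathcal D_2$. For example, take $l=\frac a2\|\theta\|^2-\langle\zeta,\theta\rangle$ with $\xi=(a,\zeta)$ and $a\in[1,2]$. Let $\zeta$ be uniform on $\{\pm1\}^n$ for all agents, and let agent 1 have either $a=1$ or $a=2$.

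For a nondegenerate pair, consider the tilted instances

$$(\mathcal D_1^\alpha,\mathcal D_2^\gamma,\mathcal D_3,\dots)\quad\text{and}\quad((\mathcal D_1')^{\alpha'},\mathcal D_2^\gamma,\mathcal D_3,\dots).\tag{11}$$

As in (9), the derivatives of their optima in $\alpha$ and $\alpha'$ are invertible at the origin. By the implicit function theorem, there is a local $C^1$ diffeomorphism $(\alpha,\gamma)\mapsto(\alpha',\gamma)$ that makes the two instances adjacent.

**Theorem 4.** *Let Assumption 1 hold, and consider any algorithm of speed $e_t$ and any nondegenerate pair. Draw $\alpha,\gamma$ independently from $\pi$, with $r$ sufficiently small. The adjacent pairs (11) have the following properties.*

*(1) For all $T$, we have $\mathbb E_{\alpha,\gamma}\mathcal K_T\ge c\|\Delta\|^2S_T-C$. Here $\Delta$ refers to the untilted pair, and $c$ depends only on $m$, $n$, $C_0$, Assumption 1, and the least eigenvalue of $\operatorname{Cov}_{\mathcal D_2}(\psi)$.*

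*(2) If $S_\infty=\infty$, the two infinite views have mutually singular laws for almost every $(\alpha,\gamma)$.*

*Both statements hold even if the view contains only agent 2's samples and estimates.*

*Proof.* See Appendix C. □

**Corollary 1.** *Suppose the loss satisfies Assumption 1 and admits a nondegenerate pair. The following are equivalent.*

*(a) $\sum_t1/(t^2e_t)<\infty$.*

*(b) For every $\delta>0$, some decentralized LDP algorithm of speed $e_t$ has $\mathcal K_\infty\le\delta$ for all adjacent pairs.*

*(c) Some algorithm of speed $e_t$, possibly using a trusted aggregator, leaves no adjacent pair perfectly distinguishable.*

*Proof.* Theorems 1 and 2 show that (a) implies (b). Finite KL divergence excludes singularity, so (b) implies (c). Theorem 4-(2) shows that (c) implies (a). □

Theorems 2 and 4 give the following orders for the least worst-case privacy loss.

| Mean-square error | Privacy loss up to time $T$ |
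|---|---|
| $1/t$ | $\Theta(\log T)$ |
| $(\log t)^a/t$, $0<a<1$ | $\Theta((\log T)^{1-a})$ |
| $(\log t)/t$ | $\Theta(\log\log T)$ |
| $(\log t)^a/t$, $a>1$ | arbitrarily small, uniformly in $T$ |

**Remark 3.** The limit comes from the infinite horizon. If only one estimate is needed, at a large time $T$, run a single epoch with final noise variance $C/(\delta T)$. By (6) and (7), this gives loss at most $\delta$ and error $\mathcal O(1/(\delta T))$. In contrast, $S_\infty=\infty$ as soon as $e_t\le C/t$ for infinitely many $t$, however sparse. Indeed, each such block $(t,2t]$ contributes at least $1/(4C)$ to the series.

## VII. Conclusions

We have determined when online optimization can hide an agent's distribution, apart from the optimum: the series $\sum_t1/(t^2e_t)$ must converge. At faster speeds the Hessian at the optimum is generically disclosed, and nothing further needs to be. A trusted aggregator does not move this threshold.

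The results are sharp in their dependence on time for fixed $m$ and $n$. Without an aggregator, our algorithm protects the distribution of one designated agent, and its initial net can make the constants exponential in $n$. We have not determined the optimal dependence on dimension.

## Appendix

### A. Proof of Theorem 1

By (3), the report error at each net point is $\mathcal O_*(w|\mathcal Z|^{1/2})$. For $p\ge2$, taking the maximum over the net multiplies the $L^p$ bound by at most $|\mathcal Z|^{1/2}$. The largest error $\eta_{\max}$ is therefore $\mathcal O_*(wh_0^{-n})=\mathcal O_*(h_0)$.

Some net point lies within $h_0$ of $\theta^*$, so

$$\mu\|x_0-\theta^*\|\le\|\nabla F(x_0)\|\le Lh_0+2\eta_{\max}.$$

This proves (5) for $s=0$.

If $x_s-\theta^*=\mathcal O_*(h_s)$, then Lemma 1 applies with $\rho=h_s^{3/4}$. For $s<q$, we have $\rho^2=h_{s+1}\ge w$, and (4) gives $x_{s+1}-\theta^*=\mathcal O_*(h_{s+1})$. For $s=q$, we have $\rho=w^{3/4}$, and (4) gives the second part of (5).

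Consequently,

$$\mathbb E\|z_k-\theta^*\|^2\le Cw^2+ne_{2^{k+2}}\le Ce_t\qquad\text{for }t\le2^{k+2}.$$

For $t\le2^{k_0+1}$, the squared error is at most $D^2/\mu^2$, which affects only $C_0$. □

### B. Proof of Theorem 3

Write $\psi_t=\psi(\xi_t^2)$, $U_t=\bar\psi_t-\nu$, and $a_t=1/(te_t)\le1$. Then $U_t=\mathcal O_*(t^{-1/2})$, and

$$\sum_{t\le T}\frac{a_t}{t}=\sum_{t\le T}a_t^2e_t=S_T.$$

Let $\omega$ collect the other agents' streams and the algorithm's randomness. It is independent of $\gamma$ and agent 2's stream. Put $\mathcal F_t=\sigma(\omega,\xi_1^2,\dots,\xi_t^2)$ and $\hat\nu_t=\mathbb E[\nu\mid\mathcal F_t]$.

*Step 1: the posterior mean.* Let $\Lambda$ be the log-normalizer of the tilt, so that $\nu=\nabla\Lambda(\gamma)$ and $V=\nabla^2\Lambda(\gamma)\succ0$. The posterior density of $\gamma$ is proportional to

$$\pi(\gamma)\exp\big(t\langle\gamma,\bar\psi_t\rangle-t\Lambda(\gamma)\big).$$

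This function is $C^1$ with compact support, so its gradient integrates to zero, a device also used in [15]. Therefore

$$\hat\nu_t-\bar\psi_t=t^{-1}\,\mathbb E[\nabla\log\pi(\gamma)\mid\mathcal F_t].$$

The function $\|\nabla\pi\|^2/\pi$ is bounded on the support of $\pi$, and hence

$$\mathbb E\|\hat\nu_t-\bar\psi_t\|^2\le C/t^2.\tag{12}$$

*Step 2: a residual that can be computed without $\gamma$.* The map $\nabla\Lambda$ is a diffeomorphism onto an open set. Define $\Phi(\nabla\Lambda(\gamma))=\theta^*(\gamma)$ for $\|\gamma\|\le2r$, and set $\Phi=0$ elsewhere. By (9) and Assumption 1, $J$ is locally Lipschitz. For $\|\gamma\|\le r$ and every $u$, we thus have

$$\|\Phi(u)-\theta^*-JV^{-1}(u-\nu)\|\le C\|u-\nu\|^2.$$

For $u$ near $\nu$, this is Taylor's theorem. For other $u$, it follows from the boundedness of $\Phi$.

The residual $R_t=\theta_t^2-\Phi(\bar\psi_t)$ is $\mathcal F_t$-measurable and satisfies

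$$\theta_t^2-\theta^*=R_t+JV^{-1}U_t+\mathcal O(\|U_t\|^2).\tag{13}$$

Since $e_t\ge1/t$, it follows that $\mathbb E\|R_t\|^2\le Ce_t$.

*Step 3: summation.* Substituting (13) into (10) gives

$$S_T(\hat J_T-J)=\sum_{t\le T}a_tR_tU_t^\top+JV^{-1}\sum_{t\le T}a_t\Big(U_tU_t^\top-\frac Vt\Big)+\mathcal O\Big(\sum_{t\le T}\|U_t\|^3\Big).\tag{14}$$

The last term has bounded expectation.

For the middle term, condition on $\gamma$. If $s\le t$, then $U_t-(s/t)U_s$ is centered and independent of $U_s$. The covariance of corresponding entries of $U_sU_s^\top$ and $U_tU_t^\top$ is therefore $(s/t)^2$ times the variance of the former, which gives at most $C/t^2$. The middle term thus has second moment at most

$$C\sum_{s\le t\le T}\frac{a_sa_t}{t^2}\le CS_T.$$

For the first term, write

$$U_t=(\psi_{t+1}-\nu)-(\psi_{t+1}-\hat\nu_t)+(\bar\psi_t-\hat\nu_t).$$

The first bracket is a bounded martingale difference for the filtration $\mathcal F_t\vee\sigma(\gamma)$. The second is a bounded martingale difference for $\mathcal F_t$. The residual $R_t$ is adapted to both filtrations. By orthogonality, each of the two resulting sums has second moment at most $C\sum_{t\le T}a_t^2e_t=CS_T$. By (12), the third bracket contributes at most

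$$C\sum_t\frac{a_t\sqrt{e_t}}t\le C\sum_tt^{-3/2}$$

in expected norm.

As $S_T\ge1$, the expected norm of (14) is at most $C\sqrt{S_T}$. This proves the first claim. If $S_\infty=\infty$, it follows that $\sum_j\mathbb E\|\hat J_{T_j}-J\|<\infty$. Fubini's theorem gives the second claim for almost every $\|\gamma\|<r$, and $r$ is arbitrary. □

### C. Proof of Theorem 4

Let $J$ and $J'$ be the partial derivatives in $\gamma$ of the two optima in (11), with $\alpha$ and $\alpha'$ respectively held fixed. At the origin, (9) gives

$$J-J'=G:=m^{-2}H^{-1}\Delta H'^{-1}V,\qquad\|G\|\ge\frac{\lambda_{\min}(V)\|\Delta\|}{m^2L^2}.$$

Choose $r$ so small that the diffeomorphism is defined on a neighborhood of the support of $(\alpha,\gamma)$. Require also that $\|J-J'-G\|\le\|G\|/2$ and $\|J'V^{-1}\|\le2/(m\mu)$ on this support.

(1) Let $\mathbb P$ be the joint law of $(\alpha,\gamma)$ and a run on the first instance in (11). Expectations below are under $\mathbb P$. We use the notation of Appendix B, with $\alpha$ included in $\omega$. The constants there are uniform for $\alpha$ in a compact set.

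Construct $\Phi'$ as in Step 2 from the second instance, with $\alpha'$ fixed, and put $R_t'=\theta_t^2-\Phi'(\bar\psi_t)$. The two optima coincide, so (13) also holds with $R_t'$ and $J'$. Hence

$$R_t'=R_t+(J-J')V^{-1}U_t+\mathcal O(\|U_t\|^2).$$

Moreover, $\mathbb E\|R_t'\|^2\le C_1e_t$ for all large $t$, where $C_1$ depends only on $C_0$, $m$, $n$, and Assumption 1.

Because $R_t$ is $\mathcal F_t$-measurable, $\mathbb E[R_t(\hat\nu_t-\nu)^\top]=0$. Using $\hat\nu_t-\nu=U_t+(\hat\nu_t-\bar\psi_t)$ and (12), we obtain

$$\mathbb E[R_t'(\hat\nu_t-\nu)^\top]=\frac{\mathbb E[J-J']}t+\mathcal O(t^{-3/2}).\tag{15}$$

Define $W_t=(\alpha',(\xi_s^2,\theta_s^2)_{s\le t})$ and $\tilde\nu_t=\mathbb E[\nu\mid W_t]$. Both $R_t'$ and $\hat\nu_t$ are functions of $W_t$, so $\nu$ may be replaced by $\tilde\nu_t$ in (15). The Cauchy–Schwarz inequality then gives, for all large $t$,

$$\mathbb E\|\hat\nu_t-\tilde\nu_t\|^2\ge\frac{\|G\|^2}{16C_1t^2e_t}.\tag{16}$$

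Now define a second law $\mathbb Q$. Draw $\alpha'$ and $\gamma$ independently from their marginals under $\mathbb P$, and run the algorithm on the second instance in (11). Under $\mathbb P$, the pair $(\alpha',\gamma)$ determines $\alpha$. The chain rule and data processing therefore give

$$\mathrm{KL}(\mathbb P_{W_T}\|\mathbb Q_{W_T})\le I(\alpha';\gamma)+\mathbb E_{\alpha,\gamma}\mathcal K_T.\tag{17}$$

The mutual information $I(\alpha';\gamma)$ is finite, because $(\alpha',\gamma)$ has a bounded density with compact support.

Given $W_t$, the mean of $\psi_{t+1}$ is $\tilde\nu_t$ under $\mathbb P$. Under $\mathbb Q$ it is $\hat\nu_t$, because $\alpha'$ and all other inputs are then independent of $\gamma$ and agent 2's stream. Apply the chain rule to the left side of (17), and keep only the terms for $\xi_{t+1}^2$ given $W_t$. Since $\|\psi\|\le d$, Pinsker's inequality yields

$$\mathrm{KL}(\mathbb P_{W_T}\|\mathbb Q_{W_T})\ge\frac1{2d^2}\sum_{t<T}\mathbb E\|\hat\nu_t-\tilde\nu_t\|^2.$$

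Combining this with (16) and (17) proves statement (1).

(2) Apply Theorem 3 to the first instance for each fixed $\alpha$, and to the second for each fixed $\alpha'$. The diffeomorphism preserves null sets. By Fubini's theorem, for almost every $(\alpha,\gamma)$, the sequence $\hat J_{T_j}$ converges almost surely to $J$ under the first instance and to $J'\ne J$ under the second. The instances share $\theta^*$ and $\nu$, so (10) is the same function of the view in both cases. The two laws are therefore mutually singular. □
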